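# EXPONENTIALLY MANY PHASES OF THE REDUCED DIMENSION METHOD, ADMM AND PDHG ON THE TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced dimension method of Yu and Sun, ADMM and PDHG are affine iterations as long as their active set does not change. We give an analogue of Zadeh's bad network example for these methods. With fixed parameters, no restarts and the zero starting point, each of them passes through $2^{\Omega(N)}$ different active sets on an $N\times N$ transportation problem with $O(N)$-bit integer data. The number of iterations stays exponential when arbitrarily long steps are allowed, provided that these steps release no active constraint and keep the residual at most its initial value. On transportation problems with binary data it is also PSPACE-hard to decide whether a route is ever used, to approximate the limiting dual prices, and to tell whether the method stops within $T$ iterations or needs more than $T^{4/3}$. The constraint matrix is always the standard totally unimodular one.

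**Keywords:** Linear programming, Transportation problem, Projection equation, Splitting method, Lower bound, PSPACE-hardness.

**AMS Subject Classification 90C05, 90C08, 90C60, 65K05**

## 1. Introduction

Consider the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\ z\ge0. \tag{2}$$

A pair $(x,y)$ solves both exactly when it is a zero of the residual

$$e(x,y)=\begin{pmatrix}\min\{x,\ c-A^Ty\}\\ Ax-b\end{pmatrix}. \tag{3}$$

[Yu and Sun, 2009] solve the equation $e=0$ with one projection and one linear system per iteration, the matrix of the system being fixed. They prove convergence from any point without a rank assumption, and they ask how fast convergence can be obtained. Their method is close to the projection and contraction methods of [He, 1994]. Changing one block of its matrix gives the alternating direction method of multipliers (ADMM) or the primal-dual hybrid gradient method (PDHG) of [Chambolle and Pock, 2011], so the question concerns all three.

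These methods converge linearly, with constants that depend on $b$ and $c$; see [Eckstein and Bertsekas, 1990] and, for restarted versions, [Applegate, Hinder, Lu and Lubin, 2023] and [Xiong, 2024]. For totally unimodular $A$, the bound of [Hinder, 2023] is polynomial in the magnitude of the data, but not in their number of digits. [Cole, Hertrich, Tao and Végh, 2023] obtain a polynomial bound with a different first order method.

A run splits into *phases* in which the active set is constant. In each phase the iterates spiral around a ray that has a closed form [Boley, 2013], [Liu and Lu, 2024]. One long phase is enough to make a run slow, but a long phase can be skipped. This is the idea behind line search and extrapolation along the trajectory [Giselsson, Fält and Boyd, 2016], [Poon and Liang, 2019]. If there were only polynomially many phases, skipping them one at a time would be a natural route to a fast method. The best hope is the transportation problem, an important application of splitting [Mai, Lindbäck and Johansson, 2022]. Its matrix is totally unimodular and is determined by the size of the problem.

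We show that this hope fails. Throughout, the parameters are fixed before the instance is chosen, and no restarts are made.

* Theorem 1 gives $N\times N$ transportation problems with $O(N)$-bit integer data on which the method meets $2^{\Omega(N)}$ different active sets before its residual norm falls to one. This holds from every admissible starting point of norm at most $\|b\|$.
* Theorem 2 shows that, from the standard start, $2^{\Omega(N)}$ iterations are needed even with arbitrarily long steps. A long step is only required to release no active constraint and to keep the residual at most its initial value.
* Theorem 3 shows that no other way of predicting the run is efficient, unless P = PSPACE. On transportation problems it is PSPACE-hard to predict the routes used, the limiting prices, or the approximate number of iterations.

For the simplex method, the example of [Klee and Minty, 1972] was carried over to networks by [Zadeh, 1973]. [Disser and Skutella, 2015] showed that the network simplex method can decide NP-complete problems along its path. PSPACE-hardness for simplex paths on general linear programs is due to [Adler, Papadimitriou and Rubinstein, 2014] and [Fearnley and Savani, 2015], and for online gradient descent to [Chatziafratis, Roughgarden and Wang, 2019]. The questions in Theorem 3 are modeled on these papers. We know of no published superpolynomial lower bound on the number of phases of the present methods for totally unimodular matrices.

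The difficulty is that the iteration is nonexpansive and the matrix offers no large or small coefficients. We show that the dual prices move like particles pushed by constant forces against walls. A light particle leaning on one of two heavy ones acts as a switch, and layers of ever weaker switches form a circuit. The weak layers hardly disturb the strong ones, so they can be made to run exponentially faster.

Section 2 states the algorithm and its basic estimates. Section 3 realizes particle systems as transportation problems, and Section 4 builds circuits from particles. Section 5 proves the exponential lower bounds, Section 6 proves the hardness results, and Section 7 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_R^2=v^TRv$. The projection onto the nonnegative orthant is $P$, the pseudoinverse of $R$ is $R^+$, and $\mathbf 1$ is a vector of ones. Unless stated otherwise, $C$ is a positive quantity that may change from line to line. It is bounded by a polynomial in $N$ that depends only on the fixed parameters of the algorithm.

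## 2. Algorithm

There are $N\ge2$ *sites* $a$. Each has a source and a sink, both of size $\mu_a>0$. A *route* $r=(a,a')$ joins source $a$ to sink $a'$ at cost $c_r\ge0$. Thus $x$ is an $N\times N$ array, and

$$Ax=(x\mathbf 1,\ x^T\mathbf 1),\qquad b=(\mu,\mu),\qquad y=(u,v),\qquad (A^Ty)_{aa'}=u_a+v_{a'}.$$

The matrix $AA^T$ has eigenvalue $2N$ on $(\mathbf 1,\mathbf 1)$, eigenvalue $0$ on $(\mathbf 1,-\mathbf 1)$, and eigenvalue $N$ on the orthogonal complement of these vectors.

Fix rational numbers $\gamma\in(0,2)$ and $\alpha>2$, and one of the matrices

$$E=I,\qquad E=0,\qquad E=\alpha NI-AA^T.$$

Put $R=E+AA^T$. Call $\omega=(x,y)$ *admissible* if $y\in\operatorname{range}A$ and, when $E=0$, also $Ax=b$. All dual vectors are taken in $\operatorname{range}A$. This only fixes the additive constant in the prices.

**Algorithm 1 (Reduced Dimension Method with Block $E$)**

Step 0 Take an admissible $\omega_0=(x_0,y_0)$ and a tolerance $\varepsilon>0$. Let $k=0$.

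Step 1 Let $z_k=P(c-A^Ty_k-x_k)$ and $e_k=(c-A^Ty_k-z_k,\ Ax_k-b)$. Stop if $\|e_k\|^2\le\varepsilon$.

Step 2 Find $d_k=(d_k^x,d_k^y)$ with $d_k^y\in\operatorname{range}A$ from

$$Md_k=-e_k,\qquad M=\begin{pmatrix}I&-A^T\\A&E\end{pmatrix}. \tag{4}$$

Let $\omega_{k+1}=\omega_k+\gamma d_k$, increase $k$ by one, and return to Step 1.

Here $e_k=e(\omega_k)$, as in (3). Write $s=c-A^Ty$ for the slack and $\tilde x=P(x-s)$. Then $\tilde x=x-\min\{x,s\}$, and (4) is equivalent to

$$Rd^y=b-A\tilde x,\qquad d^x=A^Td^y+\tilde x-x. \tag{5}$$

The *active set* is $J_k=\{r:\tilde x_{k,r}>0\}$. The iteration is affine on the set of points with a given active set.

The three choices of $E$ give the following methods. Equivalences of this kind are well known; see [O'Connor and Vandenberghe, 2020].

* For $E=I$ we have the method of Yu and Sun. Its *standard start* is $\omega_0=0$.
* For $E=0$ and $\gamma=1$ we have ADMM applied to (2). Other values of $\gamma$ give relaxed Douglas–Rachford splitting. The standard start is $(A^TR^+b,\ R^+b)$, the first ADMM iterate from zero.
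* For the third choice, $R=\alpha NI$. Relaxed PDHG replaces $(x',y')$ by $(1-\gamma)(x',y')+\gamma(\tilde x,\tilde y)$, where $\tilde x=P(x'-c+A^Ty')$ and $\tilde y=y'+R^{-1}(b-2A\tilde x+Ax')$. The substitution
$$x=x'-A^TR^{-1}(Ax'-b),\qquad y=y'+R^{-1}(Ax'-b)$$
preserves $\tilde x$, fixes the solutions, and turns this iteration into (5). The standard start is the image $(A^TR^{-1}b,\ -R^{-1}b)$ of zero. The stopping test is applied after the substitution.

Each standard start has norm at most $\|b\|$. Another fixed penalty parameter or primal step size amounts to rescaling $c$ and $y$.

Let $W=\operatorname{diag}(I,E^+)$ and $\|\omega\|_*=\|M\omega\|_W$. For a difference $\omega=(x,y)$ of admissible points,

$$\|\omega\|_*^2=\|x\|^2+\|Ax\|_{E^+}^2+\|y\|_R^2.$$

So $\|\cdot\|_*$ on such differences, and $\|\cdot\|_W$ on residuals, agree with the Euclidean norm up to a factor $C$. The next lemma is the usual contraction inequality, written for two arbitrary points.

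**Lemma 1** Apply one step of length $\gamma\in(0,2]$ to two admissible points. If $\Delta$ denotes the difference between the two, and $\omega^{\rm new}$ the result of the step, then

$$\|\Delta\omega^{\rm new}\|_*^2\le\|\Delta\omega\|_*^2-\gamma(2-\gamma)\|\Delta e\|_W^2 .$$

**Proof.** Let $e^x=\min\{x,s\}$. Then $\tilde x=x-e^x$ and $z=s-e^x$ are nonnegative and complementary, so $\Delta\tilde x^T\Delta z\le0$. Also $\Delta y^TA\Delta x=-\Delta s^T\Delta x$, and both sides vanish when $E=0$. Hence

$$(M\Delta\omega-\Delta e)^TW\Delta e=(\Delta x+\Delta s-\Delta e^x)^T\Delta e^x-\Delta s^T\Delta x=-\Delta\tilde x^T\Delta z\ge0 .$$

Now expand the squared $W$-norm of $M\Delta\omega^{\rm new}=M\Delta\omega-\gamma\Delta e$. ∎

Applied to two consecutive iterates, the lemma shows that a step of length at most $2$ does not increase $\|e\|_W$. For the fixed $\gamma<2$ and any solution $\omega^\star$, it also gives

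$$\sum_k\|e_{k+1}-e_k\|^2\le C\|e_0\|^2,\qquad \|e_{k+l}\|^2\le\frac{C\|\omega_k-\omega^\star\|^2}{l+1}. \tag{6}$$

Without the stopping test the iterates converge to a solution, by the argument of [Yu and Sun, 2009, Theorem 1].

We also consider variable step lengths. A *long-step run* is a sequence $\omega_{k+1}=\omega_k+\gamma_kd_k$ with $\gamma_k>0$ in which every step with $\gamma_k>2$ satisfies

$$J_k\subseteq J_{k+1},\qquad \|e_{k+1}\|_W\le\|e_0\|_W . \tag{7}$$

The rule that chooses $\gamma_k$ is otherwise arbitrary. We assume $\sum_k\gamma_k=\infty$, extending a finite run by steps of length one if necessary. Algorithm 1 without its stopping test is a special case.

Let $\Gamma_k=\gamma_0+\dots+\gamma_{k-1}$. Let $y(t)$ be the piecewise linear curve with $y(\Gamma_k)=y_k$, and put $s(t)=c-A^Ty(t)$. Put $\xi(t)=\tilde x_k$ for $\Gamma_k\le t<\Gamma_{k+1}$.

**Lemma 2** For a long-step run with $\|\omega_0\|\le\|b\|$ we have

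$$R\dot y=b-A\xi,\qquad \|\xi\|_1\le C\|b\|,\qquad s\ge-C\|b\|\mathbf 1,\qquad \xi_r>0\ \Rightarrow\ s_r\le C\|b\|. \tag{8}$$

Let $Y$ be a nonempty polyhedron of dual feasible points. Let $\hat y(t)$ be the point of $Y$ nearest to $y(t)$ in the $R$-norm, and let $\chi=\|y-\hat y\|_R$. Then almost everywhere

$$\chi\dot\chi\le b^T(y-\hat y)+C\|b\|^2. \tag{9}$$

**Proof.** Since $c\ge0$, we have $\|e_0\|\le C\|b\|$. By Lemma 1 and (7), $\|e_k\|\le C\|b\|$ for all $k$.

The equation in (8) is (5). Next, $\|A\tilde x_k-b\|\le C\|e_k\|$ and $2\|\xi\|_1=\mathbf 1^TA\xi$, which bounds $\|\xi\|_1$. At an iterate, $s_k\ge e_k^x$, with equality on $J_k$. This gives the lower bound on $s(t)$ by interpolation. During a step of length at most $2$, the slack changes by at most $C\|e_k\|$. During a longer step, the slack of a route in $J_k$ is at most $C\|b\|$ at both ends, by (7). This proves (8).

Finally, $\chi\dot\chi=(b-A\xi)^T(y-\hat y)$. Since $A^T\hat y\le c$, we have $-\xi^TA^T(y-\hat y)\le\xi^Ts\le C\|b\|^2$. ∎

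We use the following form of the error bound of [Hoffman, 1952]; see [Schrijver, 1986, Theorem 10.5].

**Lemma 3** Let $\tilde A$ have $l$ columns. Suppose that the inverse of every nonsingular submatrix of $\tilde A$ has entries of absolute value at most $\varkappa$. If $\{y:\tilde Ay\le\tilde c\}$ is nonempty, then every $y$ lies within $\ell_\infty$-distance $l\varkappa\|P(\tilde Ay-\tilde c)\|_\infty$ of this set.

For a totally unimodular matrix we can take $\varkappa=1$. For a rational matrix, $\log\varkappa$ is polynomially bounded in its encoding length.

## 3. Particle Systems

A *particle system* has finitely many particles $i$, with positions $w_i$, integer masses $m_i\ge1$ and rational forces $f_i$. It has one *wall* for each expression $\sigma w_i$ and each expression $\sigma w_i+\sigma'w_{i'}$, where $i\ne i'$ and $\sigma,\sigma'=\pm1$. Wall $j$ says that its expression is at most a given rational number $\delta_j\ge0$. We write the walls as $B^Tw\le\delta$.

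An *$\eta$-trajectory* is a continuous piecewise linear curve $w(t)$, $t\ge0$, together with piecewise constant pressures $p(t)\ge0$, such that $\|w(0)\|_\infty\le\eta$ and

$$m_i\dot w_i=f_i-(Bp)_i,\qquad B^Tw\le\delta+\eta\mathbf 1,\qquad p_j>0\ \Rightarrow\ (B^Tw)_j\ge\delta_j-\eta . \tag{10}$$

Wall $j$ *acts* when $p_j>0$.

We now turn a particle system into a transportation problem. The treatment of signs is the standard doubling for inequalities in two variables [Hochbaum, Megiddo, Naor and Tamir, 1993].

Particle $i$ gets two *classes* $(i,+)$ and $(i,-)$ of $m_i$ sites each, so $N=2\sum_im_i$. Let $\sigma_a$ be the sign of the class of site $a$. For parameters $D,\Lambda>0$, a site $a$ of particle $i$ has size

$$\mu_a=D+\max\{0,\sigma_af_i\}/m_i .$$

The costs are as follows.

* A route between $(i,+)$ and $(i,-)$, in either direction, costs $0$. We call it a *pair route*.
* A route between $(i,\sigma)$ and $(i',\sigma')$, with $i\ne i'$, belongs to the wall $\sigma w_i+\sigma'w_{i'}\le\delta_j$ and costs $\Lambda\delta_j$.
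* A route within $(i,\sigma)$ belongs to the wall $\sigma w_i\le\delta_j$ and costs $2\Lambda\delta_j$.

Let $\nu$ be $N+1$, $N$ or $\alpha N$ for the three choices of $E$, respectively. Define

$$\bar w_i=\frac1{4m_i}\sum_{a\text{ of }i}\sigma_a(u_a+v_a),\qquad w(t)=\frac{\bar w(2\nu\Lambda t)}{\Lambda}. \tag{11}$$

**Lemma 4** There is a polynomial $C_0$ in $N$ such that the following holds for $D\ge C_0(1+\|f\|)$. Consider either a run with constant $\gamma$ and $\|\omega_0\|\le\|b\|$, or a long-step run from the standard start. Then

$$|u_a-\sigma_a\bar w_i|\le CD,\qquad |v_a-\sigma_a\bar w_i|\le CD\qquad\text{for every site }a\text{ of particle }i, \tag{12}$$

and $w$ is an $\eta$-trajectory with $\eta=CD/\Lambda$. During step $k$, a wall acts if and only if one of its routes is in $J_k$, and $\dot w$ is the image of $e_k$ under a fixed linear map of norm at most $C$.

**Proof.** Note that $\|b\|\le CD$. Let $Y$ be the set of dual feasible points at which all pair routes have zero slack. It contains $0$. Let $x^\circ$ equal $1/m_i$ on the pair routes of particle $i$, and $0$ on all other routes. Then $Ax^\circ=\mathbf 1$, so

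$$S:=s^Tx^\circ=-\mathbf 1^Ty,$$

and $S$ vanishes on $Y$. By (8), every pair route has slack at most $N(S+CD)$. The system defining $Y$ is totally unimodular. Hence Lemma 3 gives $\chi\le C_1(S+CD)$, where $C_1$ is polynomial in $N$. Enlarging $C_1$ if necessary, we get

$$b^T(y-\hat y)=-DS+(b-D\mathbf 1)^T(y-\hat y)\le-\frac{D}{C_1}\chi+CD^2+C_1\|f\|\chi .$$

Take $C_0=2C_1^2$. Then (9) gives $\chi\dot\chi\le-D\chi/(2C_1)+CD^2$. Since $\chi(0)\le CD$, we have $\chi\le CD$ for all time. So every pair route has $|s_r|\le CD$.

The data and the standard start are invariant under exchanging sources with sinks. They are also invariant under permuting the sources, or the sinks, of one class. By (5), all iterates from the standard start inherit these symmetries. Thus $u=v$, and $u$ is constant on each class. The bound on the pair routes now gives (12). By Lemma 1, any other run in the statement stays within $CD$ of the run from the standard start with the same $\gamma$. So it also satisfies (12).

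Let $\iota_i$ be the vector with $\bar w_i=\iota_i^Ty/(4m_i)$. Its source entries sum to zero, and so do its sink entries. Therefore $R\iota_i=\nu\iota_i$. Also $\iota_i^Tb=2f_i$. The entry of $A^T\iota_i$ is $0$ on a pair route, $B_{ij}$ on a route of a two-particle wall $j$, and $2B_{ij}$ on a route of a one-particle wall $j$.

Let $p_j$ be half the sum of $\xi$ over the routes of wall $j$ in the two-particle case, and the whole sum in the one-particle case. Multiplying the equation in (8) by $\iota_i^T$ gives the equation in (10).

By (12), a route of wall $j$ has slack $\Lambda(\delta-B^Tw)_j$, or twice this, up to an error $CD$. So (8) gives the remaining conditions. The last assertion follows from (4) and (11). ∎

## 4. Circuits

A *circuit* has gates arranged in layers $\ell=0,\dots,\bar\ell$. The layers have time constants $\tau_\ell>0$ with $\tau_{\ell+1}\ge\tau_\ell/1000$. Layer $0$ consists of one gate.

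A gate in layer $\ell\ge1$ *owns* some clauses. A *clause* has a weight $g\in\{1,2\}$ and a set of literals $G'>\vartheta$ or $G'<\vartheta$, where $G'$ is a gate in layer $\ell-1$ and $\vartheta\in[0,1]$. The clause *reads* these gates. No two of its literals have both the same gate and the same direction.

Let the integer $F\ge2$ bound the number of clauses that a gate owns, and the number that read it. Put

$$\beta=10^{-6},\qquad\theta=\frac1{12\cdot10^9F},\qquad K=\theta^{-2},\qquad\phi_\ell=\frac{K\theta^\ell}{\tau_\ell}.$$

The particle system of the circuit is defined as follows.

* A gate $G$ in layer $\ell$ is a particle of mass $K$ with two *stops*, $0\le w_G\le\theta^\ell$. Its force is $-\phi_\ell$, except that the gate in layer $0$ has force $+\phi_0$. Its *value* is $G(t)=w_G(t)/\theta^\ell$.
* The *margin* of the literal $G'>\vartheta$ is $G'(t)-\vartheta$, and that of $G'<\vartheta$ is $\vartheta-G'(t)$.
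* A clause of weight $g$ owned by $G$ is a particle $q$ of mass $1$ and force $g\phi_\ell$. It has a *gate wall*, and a *literal wall* for each of its literals:
$$w_q\le\theta^{\ell-1}+w_G,\qquad w_q\le\theta^{\ell-1}(1+\text{margin}).$$
* All remaining walls have $\delta_j=10$.

These walls have the form required in Section 3. A clause is *on* when all its margins are at least $2\theta$. It is *off* when some margin is at most $-2\theta$. The idea is that $q$ leans on its owner when it is on, and on one of its inputs when it is off.

Fix an $\eta$-trajectory with $\eta\le\theta^{\bar\ell+1}$. Then all gate values lie in $[-\theta,1+\theta]$, and they start in $[-\theta,\theta]$.

For a gate and a time interval, let $v_-$ be $-1$ plus the total weight of its clauses that are on throughout the interval. Let $v_+$ be $-1$ plus the total weight of all its clauses except those that are off throughout. In layer $0$ put $v_-=v_+=1$.

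**Lemma 5** The walls with $\delta_j=10$ never act. A clause that is on has no acting literal wall, and a clause that is off has no acting gate wall. Let $G$ be a gate in layer $\ell$ and let $0\le t'\le t$. If no clause reads $G$, or if $t-t'\le2000\,\tau_{\ell+1}$, then

$$\min\Big\{1,\ G(t')+v_-\frac{t-t'}{\tau_\ell}\Big\}-\beta\ \le\ G(t)\ \le\ \max\Big\{0,\ G(t')+v_+\frac{t-t'}{\tau_\ell}\Big\}+\beta . \tag{13}$$

**Proof.** As long as $\|w\|_\infty<3$, no wall with $\delta_j=10$ acts. During that time, consider a clause $q$ owned by a gate in layer $\ell$. If $w_q<-2\eta$, then all its walls have slack larger than $\eta$, so $w_q$ increases. Together with the gate wall, this gives

$$-2\eta\le w_q\le\theta^{\ell-1}+\theta^\ell+2\eta. \tag{14}$$

Hence $\|w\|_\infty$ never reaches $3$, and (14) always holds.

If $q$ is on, its literal walls have slack at least $2\theta^\ell-\theta^\ell-2\eta>\eta$. If $q$ is off, then $w_q\le\theta^{\ell-1}-2\theta^\ell+\eta$, so its gate wall has slack at least $2\theta^\ell-2\eta>\eta$. This proves the first two assertions.

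Call $\int p_j\,dt$ the *impulse* of wall $j$. By (10) and (14), the total impulse of the walls of $q$ over a time $\Delta t$ is

$$g\phi_\ell\Delta t\pm2\theta^{\ell-1}, \tag{15}$$

where $\pm$ indicates a bound on the error. Integrate the equation of $G$ and divide it by $K\theta^\ell$. The terms are as follows.

* The constant force contributes $-\Delta t/\tau_\ell$, or $+\Delta t/\tau_0$ in layer $0$.
* An owned clause contributes between $0$ and $g\Delta t/\tau_\ell+2\theta$. It contributes $g\Delta t/\tau_\ell\pm2\theta$ if it is on throughout, and $0$ if it is off throughout.
* A clause that reads $G$ contributes at most $2\theta\Delta t/\tau_{\ell+1}+2\theta^2$ in absolute value, by (15) for layer $\ell+1$.

So, on a subinterval of $[t',t]$ in which the upper stop does not act, the increment of $G$ is at least

$$v_-\Delta t/\tau_\ell-\beta',\qquad \beta'=2F\theta(2001+\theta). \tag{16}$$

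Note that $\beta'+2\theta\le\beta$. If $G<1-\theta$ on all of $[t',t]$, the upper stop does not act, and (16) gives the lower bound in (13).

Otherwise, apply (16) from the last time $t''\in[t',t]$ at which $G\ge1-\theta$. If $v_-\ge0$, we get $G(t)\ge1-\theta-\beta'$. If $v_-<0$, we use $G(t'')\ge G(t')-2\theta$ and $v_-(t-t'')\ge v_-(t-t')$. The lower bound follows in both cases.

The upper bound is proved in the same way, using the lower stop. ∎

Intervals of length at most $2\tau_\ell$ are always allowed in (13). Call a gate *high* when its value is at least $1-3\beta$, and *low* when its value is at most $3\beta$. For a gate $G$ in layer $\ell\ge1$, Lemma 5 gives two switching rules.

(S1) If one clause of weight $2$ is on throughout $[t-\tau_\ell,t]$, then $G(t)\ge1-2\beta$.

(S2) If all clauses are off throughout $[\max\{0,t-\tau_\ell\},t]$, then $G(t)\le2\beta$.

We next build a clock. Let $h\ge1$ and $\tau_\ell=1000^{-\ell}$ for $\ell\le h$. Layer $\ell\le h$ contains a *timer* $T_\ell$. The timer $T_{\ell+1}$ owns two clauses of weight $2$:

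$$\{T_\ell>1/4,\ T_\ell<1/2\},\qquad\{T_\ell>3/4\}.$$

The circuit may contain other gates. Call $t$ a *launch time* of $T_\ell$ if

$$|T_\ell(t+\rho\tau_\ell)-\min\{1,\rho\}|\le2\beta\qquad\text{for }0.02\le\rho\le200. \tag{17}$$

By (13), the time $0$ is a launch time of $T_0$, and in this case (17) holds for all $\rho\ge0$.

**Lemma 6** Let $t$ be a launch time of $T_\ell$, where $\ell<h$. For each $\rho_0\in\{1/4,3/4\}$, the timer $T_{\ell+1}$ has a launch time within $\tau_{\ell+1}$ of $t+\rho_0\tau_\ell$.

**Proof.** Describe the time $t+\rho\tau_\ell$ by $\rho$. By (17), both clauses of $T_{\ell+1}$ are off for $\rho\in[\rho_0-0.2,\ \rho_0-3\beta]$. One of them stays off until $\rho_0+0.24$, and the other is on for $\rho\in[\rho_0+3\beta,\ \rho_0+0.24]$.

By (S2), $T_{\ell+1}\le2\beta$ at $\rho=\rho_0-3\beta$. Let $t'$ be the time $\rho=\rho_0+3\beta$. It comes $0.006\,\tau_{\ell+1}$ later, and $v_+\le1$ in between. So $-\theta\le T_{\ell+1}(t')<0.01$ by (13).

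Put $t^\star=t'-\tau_{\ell+1}T_{\ell+1}(t')$. This is within $\tau_{\ell+1}$ of $t+\rho_0\tau_\ell$. The interval $t^\star+\tau_{\ell+1}[0.02,200]$ lies between $t'$ and the time $\rho_0+0.24$, where $v_-=v_+=1$. Up to time $t'+2\tau_{\ell+1}$, the estimate (17) for $T_{\ell+1}$ follows from (13) applied from $t'$. After that it follows from (S1). ∎

Starting from $t_\emptyset=0$, Lemma 6 gives a launch time $t_\pi$ of $T_\ell$ for each string $\pi\in\{0,1\}^\ell$, $\ell\le h$. Appending $0$ corresponds to $\rho_0=1/4$, and appending $1$ to $\rho_0=3/4$. Put $I_\pi=t_\pi+\tau_\ell[0,200]$. Then

$$I_{\pi0}\subset t_\pi+\tau_\ell[0.249,\,0.451],\qquad I_{\pi1}\subset t_\pi+\tau_\ell[0.749,\,0.951]. \tag{18}$$

So the intervals are nested along the binary tree. Those of depth $h$ are disjoint, appear in lexicographic order, and lie in $[0,0.951]$. By (17) and (18), for $\pi=\pi_1\cdots\pi_h$ and $\ell<h$ we have the following.

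(B) Throughout $I_\pi$, and during the preceding time $100\,\tau_{\ell+1}$, we have $T_\ell\le0.46$ if $\pi_{\ell+1}=0$, and $T_\ell\ge0.64$ if $\pi_{\ell+1}=1$.

## 5. Exponential Lower Bounds

We now combine the clock with Lemma 4.

**Theorem 1** Fix $\gamma$, $\alpha$ and the choice of $E$. There is a constant $\kappa$ with the following property. For every $h\ge1$ there is an $N\times N$ transportation problem, with $N\le\kappa h$ and with integer sizes and costs of at most $\kappa h$ bits, on which Algorithm 1 passes through at least $2^h$ different active sets before it stops. This holds for every $\varepsilon\le1$ and every admissible $\omega_0$ with $\|\omega_0\|\le\|b\|$.

**Proof.** Take the clock with layers $0,\dots,h$. For each $\ell<h$, add two gates $Z_{\ell,0}$ and $Z_{\ell,1}$ to layer $\ell+1$. They own one clause of weight $2$ each, namely $\{T_\ell<0.6\}$ and $\{T_\ell>0.6\}$. No clause reads them.

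We can take $F=4$, so $K$ is an absolute constant and $N=O(h)$. Form the transportation problem of Section 3 with an integer $D$ that satisfies Lemma 4 and is polynomial in $N$. Take $\Lambda$ so large that $\eta\le\theta^{h+1}$.

Fix $\pi\in\{0,1\}^h$. By (B) and (S1), the gates $Z_{\ell,\pi_{\ell+1}}$ are high on $I_\pi$. So their lower stops do not act.

Call the other $h$ gates $Z_{\ell,1-\pi_{\ell+1}}$ *resting*. By (B), the clause of a resting gate is off on $I_\pi$ and during the preceding time $100\,\tau_{\ell+1}$. Only its stops can act on it then. Its value therefore decreases at rate at least $1/\tau_{\ell+1}$ whenever its position exceeds $\eta$. Hence its position lies in $[-\eta,\eta]$ on $I_\pi$.

We claim that all the lower stops of the resting gates act in one and the same step. The interval $I_\pi$ contains $L=\lfloor\Lambda\tau_h\rfloor$ consecutive steps. Number them from $0$, and let $o_k$ be the vector of the coordinates $\bar w$ of the resting gates at iterate $k$. Then $\|o_k\|\le CD$. Put $\Delta_k=o_{k+1}-o_k$. Lemma 4 and (6) give

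$$\|\Delta_k\|\le CD,\qquad \sum_k\|\Delta_k-\Delta_{k-1}\|^2\le CD^2.$$

Summation by parts and the Cauchy–Schwarz inequality yield

$$\sum_{k=0}^{L-1}\|\Delta_k\|^2=o_L^T\Delta_{L-1}-o_0^T\Delta_0-\sum_{k=1}^{L-1}o_k^T(\Delta_k-\Delta_{k-1})\le CD^2\sqrt L .$$

So there is a step in which every resting gate has speed at most $CDL^{-1/4}$. For a suitable integer $\Lambda=2^{O(h)}$, this is less than $\phi_h/K$. A resting gate in layer $\ell+1$ satisfies $K\dot w=-\phi_{\ell+1}+p$, where $p$ is the pressure of its lower stop. Since $\phi_{\ell+1}\ge\phi_h$, we get $p>0$. This proves the claim.

For each $\ell$, the active set of this step contains a route of the lower stop of $Z_{\ell,1-\pi_{\ell+1}}$, and no route of the lower stop of $Z_{\ell,\pi_{\ell+1}}$. So it determines $\pi$, and we obtain $2^h$ different active sets.

It remains to check the stopping test. By (17), $w_{T_0}$ has average speed at least $0.9$ on $[0.96,1]$. The speed during and after step $k$ is at most $C\|e_k\|$, because $\|e\|_W$ does not increase. Hence

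$$\|e_k\|\ge1/C\quad\text{for all iterates up to time }0.96. \tag{19}$$

Multiplying $b$, $c$ and $\omega_0$ by a positive number multiplies all iterates and residuals by that number. A suitable multiplier of size $2^{O(h)}$ makes the data integral and makes the residual norms in (19) larger than $1$. ∎

The same instances defeat line search under the safeguard (7).

**Theorem 2** On the problem of Theorem 1, every long-step run from the standard start takes at least $2^h-1$ steps before $\|e_k\|\le1$.

**Proof.** Suppose that $\|e_k\|\le1$, and continue the run from $\omega_k$ with steps of length one. Lemma 4 applies to the resulting run. The residual norm $\|e\|_W$ does not increase after iterate $k$. So the argument for (19) shows that iterate $k$ comes after time $0.96$.

The gate $Z_{h-1,1}$ is alternately low and high on the $2^h$ intervals $I_\pi$, by (B), (S1) and (S2). Its value is an affine function of time during each step. Hence there are at least $2^h-1$ steps before iterate $k$. ∎

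## 6. Hardness of Prediction

It is PSPACE-complete to decide the truth of

$$\psi=\exists\pi_1\forall\pi_2\cdots\exists\pi_{h-1}\forall\pi_h\ \varphi(\pi),$$

where $h$ is even and $\varphi$ is in disjunctive normal form. This follows from [Stockmeyer and Meyer, 1973] by complementation and the insertion of dummy variables. Define

$$\psi_\pi=\varphi(\pi)\quad(|\pi|=h),\qquad\psi_\pi=\neg\psi_{\pi0}\vee\neg\psi_{\pi1}\quad(|\pi|<h).$$

Then $\psi_\emptyset=\psi$.

Extend the clock to layers $0,\dots,2h+1$, with

$$\tau_\ell=1000^{-\min\{\ell,\ 2h+2-\ell\}}.$$

For each $\ell<h$, add three gates to layer $\ell+1$, with clauses of weight $2$:

$$X_\ell:\ \{T_\ell>0.6\};\qquad H_\ell:\ \{T_\ell>0.2\};\qquad S_\ell:\ \{0.3<T_\ell<0.4\},\ \{0.8<T_\ell<0.9\}.$$

A *copy* of a gate $G$ is a gate in the next layer with the single clause $\{G>1/2\}$ of weight $2$. By repeated copying, carry $X_\ell$ to layer $h$, and carry $H_\ell$ and $S_\ell$ to layer $2h-\ell$. Denote the last gates of these chains by $X_\ell'$, $H_\ell'$ and $S_\ell'$.

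The time constants along a chain sum to less than $3\tau_{\ell+1}$. So (S1) and (S2) give the following rule. The last gate is high at time $t$ if one clause of the first gate was on during the preceding time $3\tau_{\ell+1}$. It is low if all those clauses were off during that time, or have been off since time $0$.

Finally, put a gate $Q_\ell$ in layer $2h+1-\ell$ for $0\le\ell\le h$. Its time constant is $\tau_{\ell+1}$. The gate $Q_h$ owns one clause of weight $2$ for each term of $\varphi$. In this clause, $\pi_{\ell+1}$ is represented by $X_\ell'>1/2$ and its negation by $X_\ell'<1/2$. For $\ell<h$, the gate $Q_\ell$ owns

$$\text{a \emph{hold} clause }\{H_\ell'>1/2\}\text{ of weight }1,\qquad\text{a \emph{set} clause }\{S_\ell'>1/2,\ Q_{\ell+1}<1/2\}\text{ of weight }2 .$$

Let $F$ be the larger of $6$ and the number of terms of $\varphi$. Then $K$ and $N$ are polynomial in the length of $\psi$.

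**Lemma 7** For $\pi\in\{0,1\}^\ell$, the gate $Q_\ell$ is high on $t_\pi+\tau_\ell[1,200]$ if $\psi_\pi$ is true, and low there otherwise. For $Q_0$ this holds on all of $[1,\infty)$, where moreover its hold clause is on and its set clause is off. If $\psi$ is false, then $Q_0$ is low and its set clause is off for all $t\ge0$.

**Proof.** We use downward induction on $\ell$. For $\ell=h$, property (B) shows that the gates $X'$ display the bits of $\pi$ throughout $I_\pi$. So the assertion follows from (S1) and (S2).

Let $\ell<h$, and describe the time $t_\pi+\rho\tau_\ell$ by $\rho$. The chains have delay less than $0.003$ in these units. From (17), Lemma 6 and the induction hypothesis we obtain three facts.

* $H_\ell'$ is low on $[0.03,0.19]$ and high on $[0.21,200]$.
* $S_\ell'$ is high on $[0.31,0.39]$ and $[0.81,0.89]$. It is low on $[0.03,200]$ outside the two windows $[0.29,0.41]$ and $[0.79,0.91]$.
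* $Q_{\ell+1}$ displays $\psi_{\pi0}$ throughout the first window and $\psi_{\pi1}$ throughout the second.

By (S2), $Q_\ell\le2\beta$ at $\rho=0.19$. For $\ell\ge1$, the layer after that of $Q_\ell$ has time constant $\tau_\ell$, and no clause reads $Q_0$. So (13) applies to every subinterval of $[0.19,200]$.

If $\psi_\pi$ is false, then $Q_{\ell+1}$ is high in both windows. The set clause is therefore off on $[0.03,200]$. Thus $v_+\le0$, and $Q_\ell\le3\beta$ on $[0.19,200]$.

If $\psi_\pi$ is true, the set clause is on throughout $[0.31,0.39]$ or throughout $[0.81,0.89]$. By (S1), $Q_\ell\ge1-2\beta$ at the end of that interval. From then on the hold clause gives $v_-\ge0$, so $Q_\ell\ge1-3\beta$.

For $\ell=0$, the estimate (17) holds for all $\rho\ge0$, and (13) holds on every interval. So $200$ may be replaced by $\infty$. Also, $S_0'$ is low on all of $[0,0.29]$. This gives the remaining assertions. ∎

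**Theorem 3** Fix $\gamma$, $\alpha$ and the choice of $E$. Run Algorithm 1 from the standard start on a transportation problem with integer data given in binary. Each of the following tasks is PSPACE-hard.

(i) Given a route, decide whether it ever belongs to the active set when the stopping test is omitted.

(ii) Given sources $a,a'$ and a rational $V>0$, distinguish $u_a-u_{a'}\ge2V$ from $u_a-u_{a'}\le V$ at the limit of the iterates.

(iii) Given $T$ in binary, and with $\varepsilon=1$, distinguish the case in which the algorithm stops within $T$ iterations from the case in which it needs more than $T^{4/3}$.

**Proof.** Realize the circuit of $\psi$ as in Section 3, with $D$ as in Lemma 4 and with $\eta\le\theta^{2h+2}$. This takes polynomial time. Scaling makes the data integral. Write $Q=Q_0$ and $\lambda=\theta^{2h+1}$, so that the stops of $Q$ are $0\le w_Q\le\lambda$.

(i) If $\psi$ is false, then $Q$ is always low, so its upper stop never acts. If $\psi$ is true, the set clause of $Q$ is on for a time $80\,\tau_1$. If the upper stop did not act during that time, (16) would give an increase of $Q$ by more than $79$, which is impossible. By symmetry, all routes of this stop are active at the same iterations. Take any one of them.

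(ii) Take $a$ in class $(Q,+)$ and $a'$ in class $(Q,-)$. By symmetry, $u_a-u_{a'}=2\Lambda\lambda Q(t)$ before scaling. Lemma 7 gives the result with $V=\Lambda\lambda/2$.

(iii) In this part, $C$ denotes computable bounds of the form $2^{\operatorname{poly}(|\psi|)}$ that do not depend on $\Lambda$. Let $\Lambda$ be a large perfect square and put $\zeta=\Lambda^{-1/2}$. Add $-\zeta$ to the force of $Q$, and choose one $D$ that works for all $\zeta\le1$.

The estimates for all other gates are unchanged, and so is the upper estimate for $Q$. The lower estimate for $Q$ over a time $\Delta t$ decreases by at most $\zeta\Delta t/(K\lambda)$.

Let $q$ be the hold clause of $Q$. The forces of $Q$ and $q$ sum to $-\zeta$, and the pressure between them cancels when their equations are added. Hence

$$K\dot w_Q+\dot w_q\le-\zeta\quad\text{whenever the set clause is off and }w_Q>\eta . \tag{20}$$

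*Suppose that $\psi$ is true.* Then $Q\ge1/2$ for $1\le t\le K\lambda/(3\zeta)$. On this interval, (20) gives $\|\dot w\|\ge\zeta/C$. By Lemma 4 and the monotonicity of $\|e_k\|_W$, there is a bound $C_2$ of the above form with

$$\|e_k\|>\zeta/C_2\qquad\text{for all }k\le\Lambda^{3/2}/C_2 . \tag{21}$$

*Suppose that $\psi$ is false.* The set clause is then always off. We first show that $w_Q\le2\eta$ for all time.

Suppose that $w_Q(t)>\eta$ and that $w_Q$ is increasing at $t$. Then the gate wall of $q$ acts, so $w_q(t)\ge\theta^{2h}+w_Q(t)-\eta$. Let $t'$ be the last earlier time with $w_Q\le\eta$. At that time $w_q(t')\le\theta^{2h}+2\eta$. By (20),

$$(K+1)w_Q(t)-\eta\le K\eta+2\eta .$$

So $w_Q(t)\le2\eta$, and $w_Q$ can never rise above this level.

Write $b=b^0+\zeta b^1$, where $b^1$ equals $1/K$ at the sources and sinks of class $(Q,-)$ and is zero elsewhere. Routes within this class cost zero. Hence $(b^1)^Ty\le0$ for every dual feasible $y$. On the other hand, (12) and $w_Q\le2\eta$ show that

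$$(b^1)^Ty_k\ge-C\qquad\text{for all }k. \tag{22}$$

Let $Y$ be the dual optimal set for $b^0$, and use the notation of Lemma 2. The set $Y$ is described by $A^Ty\le c$ and one inequality with coefficient vector $b^0$. The matrix of this system does not depend on $\Lambda$. Lemma 3 and (8) therefore give

$$\chi\le C\big(1+\max\{0,\ (b^0)^T(\hat y-y)\}\big).$$

Also $\zeta(b^1)^T(y-\hat y)\le C\zeta\chi$. For large $\Lambda$, inequality (9) now shows that $\dot\chi\le-1/C$ whenever $\chi\ge C$. The set $Y$ is $\Lambda$ times a fixed rational polyhedron, so $\chi(0)\le C\Lambda$. Consequently some iterate $y_{k_0}$, with $k_0\le C\Lambda$, is within distance $C$ of $Y$.

By the same scaling, the maximum of $(b^1)^Ty$ over $Y$ is either $0$ or at most $-\Lambda/C$. For large $\Lambda$, (22) excludes the second case. Thus

$$Y^\star=\{y\in Y:\ (b^1)^Ty=0\}$$

is nonempty. Its points maximize both $(b^0)^Ty$ and $(b^1)^Ty$ over the dual feasible set, so they are optimal for $b$. By (22) and Lemma 3, $y_{k_0}$ is within distance $C$ of $Y^\star$.

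Every feasible $x$ has norm at most $\|b\|\le C$, and $\|x_{k_0}\|\le\|\tilde x_{k_0}\|+\|e_{k_0}\|\le C$. Hence $\omega_{k_0}$ is within distance $C$ of a solution. By (6),

$$\|e_{k_0+l}\|^2\le C/(l+1). \tag{23}$$

Now multiply the data by $U=C_3\sqrt\Lambda$, where the integer $C_3\ge C_2$ clears the denominators that do not come from $\zeta$. The new data are integral. If $\psi$ is false, (23) shows that the algorithm with $\varepsilon=1$ stops within $k_0+CU^2\le C_4\Lambda=:T$ iterations. If $\psi$ is true, (21) shows that it needs more than $\Lambda^{3/2}/C_2$ iterations. This is at least $T^{4/3}$ once $\Lambda\ge C_2^6C_4^8$.

All the requirements on $\Lambda$ are met by a number with polynomially many bits. ∎

Part (iii) limits what any condition number can tell us. Let $k^\star$ be the true iteration count for $\varepsilon=1$. Unless P = PSPACE, no polynomial-time computable estimate $\hat k$ satisfies $k^\star\le\hat k\le(k^\star)^{4/3}$ on all transportation problems.

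## 7. Conclusion

The reduced dimension method, ADMM and PDHG can have exponentially many phases on the transportation problem. So they cannot be made polynomial by passing quickly through one phase after another. Unless P = PSPACE, they also cannot be made polynomial by any acceleration that preserves their limiting prices. The cause is not poor conditioning of the constraint matrix.

The constants in the construction are very large, and the data have exponential magnitude, so the results concern the worst case at high relative accuracy. They do not cover restarts, penalty parameters that change during the run, or long steps that violate (7). Theorem 3(ii) concerns the dual prices. We have not determined whether the limiting transportation plan is equally hard to predict, or whether the assignment problem admits a similar example.
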